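# The Minimax Rate for Testing Location under Unknown Mixing of Infinite-Variance Components Jumps at n/p = 1

Claude

*Autonomous unpublished manuscript*

## Abstract

The spatial sign test of Wang, Peng and Li (2015) was designed for heavy-tailed data, but its theory for independent component models assumes sub-exponential components. We ask whether the test is optimal when the components have infinite variance. We consider iid symmetric unimodal components that satisfy mild regularity conditions and are mixed by an unknown well-conditioned matrix. We find the minimax separation rate, up to constants, whenever $n/p$ is bounded away from one. Below this threshold the spatial sign test is rate optimal, and the squared rate is the Gaussian one multiplied by a truncated variance. Above it, a new test built from hyperplanes through the data attains the Gaussian rate without any tail condition, while the rate of the spatial sign statistic does not improve. For Cauchy components, the smallest detectable squared shift falls from order $p^{1/2}$ at $n=0.99p$ to order $p^{-1/2}$ at $n=1.01p$. The new test uses an exhaustive search, which can be replaced by $O(p^2)$ linear programs for power-law tails of index between one and two.

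**Keywords:** Heavy tails; High-dimensional data; Independent component model; Minimax testing; Phase transition; Spatial sign

## 1 Introduction

Suppose that we observe independent $p$-dimensional vectors $X_i=\mu+\Gamma\varepsilon_i$, $i=1,\dots,n$. Here $\Gamma$ is an unknown invertible matrix, and the coordinates of $\varepsilon_i$ are independent, identically distributed (iid) and symmetric about zero. We study the problem of testing

$$H_0:\mu=0\quad\text{versus}\quad H_1:\mu\neq0 \tag{1}$$

when $n$ and $p$ both tend to infinity.

For light-tailed data and well-conditioned $\Gamma$, the tests of Bai and Saranadasa (1996) and Chen and Qin (2010) detect $\mu$ once $\|\mu\|^2$ is of larger order than $\sqrt p/n$. We call this the Gaussian rate. Wang, Peng and Li (2015) replaced the observations by their spatial signs $Z_i=X_i/\|X_i\|$, and obtained large efficiency gains for heavy-tailed elliptical distributions. Their Theorem 2.4 extends the null distribution to independent components with sub-exponential tails. It leaves open how the test performs when the components themselves are very heavy-tailed. In that case a few components dominate $\|X_i\|$, so dividing by the norm shrinks the signal in all the others. Is this loss a defect of the test, or is it unavoidable?

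Later work does not answer this question. Feng, Liu and Ma (2021) optimized the radial weights, and Zhao and Feng (2026) obtained general null limits, both for elliptical data. Cutting, Paindaveine and Verdebout (2017) proved optimality of the same statistic against von Mises–Fisher alternatives. Chakraborty and Chaudhuri (2017) showed that spatial signs and means give the same asymptotic power for weakly dependent coordinates with finite moments. For independent infinite-variance coordinates, Jiang and Pham (2025) proved that the statistic is asymptotically normal when $\mu=0$ and $p=o(n^2)$.

When $\Gamma$ is known, each component can be treated separately, and Gaussian accuracy is possible without moments; see Novikov, Steurer and Tiegel (2023) for estimation. When $\Gamma$ is unknown and $p$ is fixed, Nordhausen, Oja and Paindaveine (2009) estimate $\Gamma$ and then apply marginal signed-rank tests. Theirs is the closest earlier procedure to ours. In growing dimension, the guarantees for estimating $\Gamma$ in Auddy and Yuan (2023) assume higher moments, and those of Anderson et al. (2015) for heavy tails require polynomially many observations. Neither covers infinite variance with $n$ close to $p$.

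We show that the answer changes abruptly at $n/p=1$. Let $v_p$ be the variance of a component truncated at the typical size of $\|\varepsilon_i\|$, as defined in (3). Under conditions (C1)–(C3) below, and for every fixed $\eta>0$, the minimax rate for $\|\mu\|^2$ over well-conditioned $\Gamma$ is

$$r_{n,p}=\begin{cases}v_p\sqrt p/n,& n\le(1-\eta)p,\\[2pt] \sqrt p/n,& n\ge(1+\eta)p.\end{cases} \tag{2}$$

For tail index $\nu<2$, the factor $v_p$ is of order $p^{2/\nu-1}$. The spatial sign test attains the first rate, so its loss is unavoidable in that regime. In the second regime a different test removes the whole factor $v_p$.

Section 2.1 defines the two tests. Section 2.2 gives the lower bounds, Section 2.3 the matching power results, and Section 2.4 a version based on linear programming. Section 3 contains examples and Section 4 a discussion. All proofs are in the Appendix.

## 2 Optimal tests for heavy-tailed independent components

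Let $\xi$ denote a generic coordinate of $\varepsilon_i$. Its law does not depend on $n$ or $p$. Put $L(t)=E\min(1,\xi^2/t^2)$. We use the following conditions.

**(C1)** $\xi$ has a bounded density $f$ that is symmetric and unimodal about zero.

**(C2)** There are $C,\beta>0$ such that $L(\lambda t)\le C\lambda^{-\beta}L(t)$ for all $\lambda,t\ge1$.

**(C3)** $f$ is positive and twice continuously differentiable, and
$$\int\sup_{|s|\le1}\{f'(x+s)^2+f''(x+s)^2\}/f(x)\,dx<\infty.$$

Define $b=b_p$ and $v_p$ by

$$L(b)=1/p,\qquad v_p=b^2/p=E\min(\xi^2,b^2). \tag{3}$$

Thus $v_p\to\infty$ exactly when $\xi$ has infinite variance.

Fix $\kappa>1$, and let $\mathcal G$ be the set of $p\times p$ matrices whose singular values lie in $[1/\kappa,\kappa]$. As in Ilmonen and Paindaveine (2011), the mixing matrix need not be symmetric. Fix a level $\alpha\in(0,1)$. The worst-case power of a test $\phi$ at distance $\rho$ is

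$$\pi(\phi,\rho)=\inf\{E_{\mu,\Gamma}\,\phi:\ \Gamma\in\mathcal G,\ \|\mu\|\ge\rho\}.$$

All limits are taken as $n,p\to\infty$.

**Remark 1.** Condition (C2) holds if $\xi$ has finite variance. It also holds if $P(|\xi|>t)$ is of order $t^{-\nu}$, or is regularly varying with index $-\nu$, for some $\nu>0$. Condition (C3) is used only to show that the Gaussian rate cannot be improved.

### 2.1 The test statistics

Both tests are calibrated by sign changes. Given vectors $V_1,\dots,V_N$, the *sign-change test* rejects when $\sum_{i<j}V_i^TV_j$ exceeds the conditional $1-\alpha$ quantile of $\sum_{i<j}s_is_jV_i^TV_j$, where the $s_i$ are independent uniform signs. Its level is at most $\alpha$ whenever the $V_i$ are independent and symmetric about zero. By Chebyshev's inequality, the quantile is at most

$$\Big\{\alpha^{-1}\sum_{i<j}(V_i^TV_j)^2\Big\}^{1/2}. \tag{4}$$

Our results also hold with (4) as the critical value.

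The *spatial sign test* $\phi_{\rm SS}$ is the sign-change test applied to $Z_1,\dots,Z_n$. Its statistic is that of Wang, Peng and Li (2015),

$$T_n=\sum_{i<j}Z_i^TZ_j.$$

The *hyperplane test* $\phi_{\rm HP}$ is intended for $n>p$. Let $k=\lfloor\min(n-p,p)/6\rfloor$. Split the sample into three blocks, of sizes $n_1=p+4k$, $k$ and $N=n-p-5k$.

1. For each set $I$ of $p$ indices in the first block, take a nonzero affine function $g_I(x)=u_I^Tx+c_I$ that vanishes at $X_i$ for $i\in I$. Scale it so that the $2k$-th smallest of the other $4k$ values $|g_I(X_i)|$ in that block equals one. Choose its sign so that its first nonzero value in the block is positive.
2. Choose $I_1,\dots,I_p$ to maximize $|\det(u_{I_1},\dots,u_{I_p})|$, breaking ties by the order of the labels. Let $U$ be the matrix with rows $u_{I_r}^T$.
3. For $j$ in the last two blocks, put $F_j=\tanh(UX_j)$, where $\tanh$ acts coordinatewise. Let
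$$G=\Big(I_p+p^{-1}\sum_{j\in\text{block 2}}F_jF_j^T\Big)^{-1}.$$
4. Apply the sign-change test to the vectors $G^{1/2}F_j$ from the third block.

Under (C1), the first block is in general position almost surely. If it is not, we set $U=0$.

Neither test uses $f$ or $\kappa$. Both have level at most $\alpha$ for iid sampling from any distribution symmetric about zero. The hyperplane test is also invariant under $X_i\mapsto MX_i$ for invertible $M$. Indeed, each $u_I$ becomes $M^{-T}u_I$, and all determinants in step 2 change by the same factor.

**Remark 2.** Several ingredients are classical. Hyperplanes through data points underlie the interdirections of Randles (1989), and scaling by a median residual goes back to Rousseeuw (1984). The matrix $G$ is a ridge regularization, as in Chen et al. (2011).

### 2.2 The lower bounds

**Theorem 2.1.** *Let $\phi_n$ be any tests, possibly depending on $f$, such that $E_{0,\Gamma}\phi_n\le\alpha$ for all $\Gamma\in\mathcal G$. Then $\limsup\pi(\phi_n,\rho)\le\alpha$ in each of the following cases.*

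*(a) Conditions (C1) and (C2) hold, $n\le(1-\eta)p$ for a fixed $\eta>0$, and $\rho^2=o(v_p\sqrt p/n)$.*

*(b) Conditions (C1) and (C3) hold, and $\rho^2=o(\sqrt p/n)$.*

**Remark 3.** The threshold has an algebraic source. When $n\le p$, there is a vector $w$ with $w^T\varepsilon_i=1$ for every $i$. Then $\mu+\Gamma\varepsilon_i=(\Gamma+\mu w^T)\varepsilon_i$, so a shift can be absorbed into the mixing matrix. When $n>p$, almost surely no such $w$ exists.

### 2.3 Power analysis

We first determine the rate of the spatial sign statistic.

**Theorem 2.2.** *Assume (C1) and (C2).*

*(a) If $\rho^2/(v_p\sqrt p/n)\to\infty$, then $\pi(\phi_{\rm SS},\rho)\to1$. No relation between $n$ and $p$ is required.*

*(b) If $\Gamma=I_p$, $p=o(n^2)$ and $\|\mu\|^2=o(v_p\sqrt p/n)$, then $T_n/\sqrt{n(n-1)/(2p)}\to N(0,1)$ in distribution, just as under $H_0$.*

The next theorem places no condition on the tails of $\xi$ or on the conditioning of $\Gamma$.

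**Theorem 2.3.** *Assume (C1), and let $n\ge(1+\eta)p$ for a fixed $\eta>0$. If $\rho^2/(\sqrt p/n)\to\infty$, then the power of $\phi_{\rm HP}$ tends to one, uniformly over all invertible $\Gamma$ and all $\mu$ with $\|\Gamma^{-1}\mu\|\ge\rho$.*

Since $\|\Gamma^{-1}\mu\|\ge\|\mu\|/\kappa$ on $\mathcal G$, the three theorems give the rate announced in (2).

**Corollary 2.4.** *Assume (C1)–(C3), and consider either regime in (2). If $\rho^2/r_{n,p}\to0$, every level-$\alpha$ test has worst-case power at most $\alpha+o(1)$. If $\rho^2/r_{n,p}\to\infty$, the worst-case power tends to one for $\phi_{\rm SS}$ in the first regime and for $\phi_{\rm HP}$ in the second.*

**Remark 4.** The proof of Theorem 2.3 does not require $U$ to estimate $\Gamma^{-1}$ consistently. It shows that each selected projection has noise of constant size with probability bounded away from zero. It also shows that most singular values of $U\Gamma$ are bounded below. The projections may be strongly correlated, and $G$ corrects for this. Finally, invariance prevents a fixed alternative from lying systematically in the few directions that are lost.

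### 2.4 A version based on linear programming

Steps 1 and 2 search over exponentially many subsets. For power-law tails with finite mean and infinite variance, this search can be avoided.

Let $\mathcal W\subset\mathbb R^{n_1}$ be the $(p+1)$-dimensional space of vectors $(g(X_1),\dots,g(X_{n_1}))$ with $g$ affine. Write $x^I$ for the vector given by $g_I$, and $\mathbf 1$ for the vector of ones. Every vertex of the polytope

$$K=\{x\in\mathcal W:\|x\|_1\le n_1\}$$

is a multiple of some $x^I$, by Lemma A.4.

For $r=1,\dots,p$, let $\Pi_r$ be the orthogonal projection onto $\mathcal W\cap\{\mathbf 1,x_1,\dots,x_{r-1}\}^\perp$. Choose a vertex $x_r$ of $K$ that maximizes $\|\Pi_rx\|_\infty$, breaking ties by a rule that depends only on $\mathcal W$. Let $I_r$ be the set of its zero coordinates. Each choice takes $n_1$ linear programs, so at most $2p^2$ are needed in all. This use of linear programs to find spiky vectors in a subspace is in the spirit of Spielman, Wang and Wright (2012).

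**Theorem 2.5.** *Assume (C1), and suppose that $P(|\xi|>t)\asymp t^{-\nu}$ as $t\to\infty$ for some $1<\nu<2$. Then Theorem 2.3 remains true when these sets $I_1,\dots,I_p$ are used in step 2.*

## 3 Examples

The distributions in Table 1 satisfy (C1)–(C3). The entries follow from (3) and Corollary 2.4.

**Table 1.** Orders of the minimax rate for $\|\mu\|^2$.

| Component distribution | $v_p$ | $n\le(1-\eta)p$ | $n\ge(1+\eta)p$ |
|---|---|---|---|
| Normal, logistic, or $t_\nu$ with $\nu>2$ | $1$ | $\sqrt p/n$ | $\sqrt p/n$ |
| $t_2$ | $\log p$ | $\sqrt p\,(\log p)/n$ | $\sqrt p/n$ |
| $t_\nu$ or symmetric $\nu$-stable, $\nu<2$ | $p^{2/\nu-1}$ | $p^{2/\nu-1/2}/n$ | $\sqrt p/n$ |
| Cauchy | $p$ | $p^{3/2}/n$ | $\sqrt p/n$ |

The jump has an unusual consequence for sample size. Suppose that $p^{-1/2}\ll\rho^2\ll v_pp^{-1/2}$. The best worst-case power then tends to $\alpha$ if $n\le(1-\eta)p$, and to one if $n\ge(1+\eta)p$. Throughout this range of signal strengths, the required sample size is therefore $(1+o(1))p$. For instance, with Cauchy components and $\rho=1$, slightly more than $p$ observations suffice, whereas the threshold for $T_n$ is of order $p^{3/2}$.

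## 4 Conclusion and discussions

In the model studied here, infinite-variance components divide the testing problem into two regimes. The spatial sign test is minimax rate optimal when $n/p$ stays below one. Its statistic loses the unbounded factor $v_p$ when $n/p$ stays above one.

Our results concern rates. The constants deteriorate as $\eta\to0$, and we make no claim about finite-sample power or about the window $n/p\to1$. The proof of Theorem 2.1(a) perturbs all entries of $\Gamma$, so it does not apply if $\Gamma$ is known to be orthogonal or symmetric. We also do not know whether the Gaussian rate can be attained in polynomial time at $n=(1+\eta)p$ when $\nu\le1$.

## Appendix: Technical proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $f$, $\kappa$, $\eta$ and $\alpha$. Inequalities are asserted for sufficiently large $n$ and $p$. We write $\|\cdot\|_F$ for the Frobenius norm.

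We use three known facts.

- A symmetric unimodal variable is distributed as $\sigma R$, where $R$ is uniform on $[-1,1]$ and $\sigma\ge0$ is independent of $R$. Sums of independent symmetric unimodal variables are symmetric unimodal (Dharmadhikari and Joag-Dev, 1988, Chapter 1).
- If independent coordinates have densities bounded by $M$, their orthogonal projection onto any $j$-dimensional subspace has density at most $(C_0M)^j$, with $C_0$ absolute (Rudelson and Vershynin, 2015).
- A sum $\sum_{i<j}h_n(Y_i,Y_j)$, with $Y_i$ iid and $h_n$ symmetric, centered and degenerate, is asymptotically standard normal after standardization if its standardized fourth moment tends to 3 (de Jong, 1987).

### Appendix 1: Some useful lemmas

The first lemma is related to the distance estimates of Bordenave, Caputo and Chafaï (2011) for heavy-tailed matrices.

**Lemma A.1.** *Assume (C1) and (C2). Let $\varepsilon\in\mathbb R^d$, $d\le2p$, have iid coordinates with density $f$. For every $x\in\mathbb R^d$, every subspace $V$ of codimension at least $\eta p$, and every $\lambda\ge1$,*

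$$E\,\mathrm{dist}(x+\varepsilon,V)^{-2}\le Cb^{-2},\qquad P(\|\varepsilon\|>\lambda b)\le C\lambda^{-\beta}.$$

*Proof.* The second bound follows from (C2) and the inequality $1\{\|\varepsilon\|>t\}\le\sum_l\min(1,\varepsilon_l^2/t^2)$.

For the first, let $\varphi$ be the characteristic function of $\xi=\sigma R$. Since $|\sin y/y|\le1-c\min(1,y^2)$ and $\sigma\ge|\xi|$,

$$|\varphi(w/t)|\le1-cE\min(1,w^2\xi^2/t^2)\le\exp\{-c\min(1,w^2)L(t)\}.$$

Let $Q$ project onto $V^\perp$, and put $D=\|Q(x+\varepsilon)\|$. Let $g$ be a standard normal vector, and put $\Xi=\sum_l\min\{1,(Qg)_l^2\}$. Then

$$P(D\le t)\le e^{1/2}Ee^{-D^2/(2t^2)}\le e^{1/2}E\prod_l|\varphi((Qg)_l/t)|\le e^{1/2}Ee^{-cL(t)\Xi}.$$

We have $E\Xi\ge c\,\mathrm{Tr}(Q)\ge cp$, and $\sqrt\Xi$ is a 1-Lipschitz function of $g$. Gaussian concentration gives $P(\Xi<cp)\le e^{-cp}$ for a small enough $c$. As $L\le1$, it follows that $P(D\le t)\le Ce^{-cpL(t)}$.

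For $1\le t\le b$, condition (C2) gives $pL(t)\ge c(b/t)^\beta$. For $t\le1$, projecting onto three dimensions of $V^\perp$ gives in addition $P(D\le t)\le Ct^3$. Hence

$$ED^{-2}\le b^{-2}+C\int_1^bt^{-3}e^{-c(b/t)^\beta}dt+C\int_0^1t^{-3}\min(t^3,e^{-cp})\,dt\le Cb^{-2}+Ce^{-cp/3}.$$

Finally, (C2) implies $b\le Cp^{1/\beta}$, so the last term is at most $Cb^{-2}$. □

**Lemma A.2.** *Let $V_1,\dots,V_N$ be iid with mean $m\ne0$ and second moment matrix $B$. Put $\Lambda=N\|m\|^2/\|B\|_F$. The sign-change test fails to reject with probability at most $C(\Lambda^{-1}+\Lambda^{-2})$.*

*Proof.* The statistic $S=\sum_{i<j}V_i^TV_j$ has mean $\binom N2\|m\|^2$, and

$$\mathrm{Var}(S)\le N^3m^TBm+N^2\|B\|_F^2\le N^3\|m\|^2\|B\|_F+N^2\|B\|_F^2.$$

Thus $P(S\le ES/2)\le C(\Lambda^{-1}+\Lambda^{-2})$. The square of (4) has mean $\alpha^{-1}\binom N2\|B\|_F^2$, so (4) exceeds $ES/2$ with probability at most $C\Lambda^{-2}$. □

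**Lemma A.3.** *Let $F_1,\dots,F_{k+2}\in\mathbb R^p$ be iid with $\|F_j\|^2\le p$, and let $G=(I_p+p^{-1}\sum_{j\ge3}F_jF_j^T)^{-1}$. Then $E(F_1^TGF_2)^2\le16p^2/(k+1)$.*

*Proof.* Let $\mathbb F$ have rows $F_j^T$, and put $R=(I_{k+2}+p^{-1}\mathbb F\mathbb F^T)^{-1}$. By the Schur complement and Woodbury formulas, the leading $2\times2$ block of $R$ is the inverse of

$$J=I_2+p^{-1}(F_i^TGF_j)_{i,j\le2}.$$

Since $0<\det J\le J_{11}J_{22}\le4$, we have $|J_{12}|\le4|R_{12}|$. The operator norm of $R$ is at most one, so $\sum_{j\ne1}R_{1j}^2\le1$. Exchangeability gives $ER_{12}^2\le1/(k+1)$. □

In the next lemma $\Gamma=I_p$. Let $\mathcal E$ be the noise matrix of the first block, with columns $\mathcal E_1,\dots,\mathcal E_p$. These columns and $\mathbf 1$ form a basis of $\mathcal W$. Moreover $x^I-\mathcal Eu_I$ is a multiple of $\mathbf 1$. In particular, the $u_I$ do not depend on $\mu$.

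**Lemma A.4.** *Assume (C1) and $n\ge(1+\eta)p$.*

*(a) Almost surely, for every set $H$ of more than $p$ indices and every $t>0$, each vertex of the polytope $\{x\in\mathcal W:\sum_{i\in H}|x_i|\le t\}$ is a multiple of some $x^I$.*

*(b) There is a constant $q>0$ such that, with probability tending to one, all $I$ satisfy*

$$P(|u_I^T\varepsilon|\le1\mid\mathcal E)\ge q,\qquad\|u_I\|\le C, \tag{A.1}$$

*where $\varepsilon$ is an independent noise vector.*

*(c) With probability tending to one, the maximal determinant in step 2 is at least $c^p$.*

*Proof.* (a) By general position, a nonzero element of $\mathcal W$ has at most $p$ zeros. The set is therefore bounded. Suppose that a point $x$ of the set has fewer than $p$ zeros in $H$. Since $\dim\mathcal W=p+1$, some nonzero $y\in\mathcal W$ vanishes at those zeros and satisfies $\sum_{i\in H}\mathrm{sgn}(x_i)y_i=0$. Then $x\pm sy$ belongs to the set for small $s$, so $x$ is not a vertex.

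(b) We use a sample compression argument (Floyd and Warmuth, 1995). Fix $I$ and condition on $\varepsilon_i$, $i\in I$. Take a nonzero affine function $g$ vanishing at these points, and let $t$ satisfy $P(|g(\varepsilon)|\le t)=q$. The probability that at least $2k$ of the other $4k$ points satisfy $|g(\varepsilon_i)|\le t$ is at most $2^{4k}q^{2k}$. Summing over $I$ gives at most $2^{p+8k}q^{2k}$. This tends to zero for a small constant $q$, because $k\ge cp$.

Outside this event, the residual used for scaling in step 1 exceeds the corresponding $t$, for every $I$. Hence $u_I^T\varepsilon$ gives mass at least $q$ to some interval of length two. By symmetry and unimodality, it gives at least that mass to $[-1,1]$. Its density is at most $C/\|u_I\|$, so $\|u_I\|\le2C/q$.

(c) Choose a constant $T$ with $n_1P(|\xi|>T)\le k/2$. Let $H_l$ be the set of indices at which $\mathcal E_l$ has absolute value at most $T$. By Hoeffding's inequality and a union bound, with probability tending to one every $H_l$ omits at most $k$ indices.

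The column $\mathcal E_l$ lies in the polytope of part (a) with $H=H_l$ and $t=Tn_1$. A vertex of this polytope has at most $2k$ entries whose absolute value exceeds $T'=Tn_1/k\le C$. It therefore equals $\lambda x^I$ for some $I$ and some $|\lambda|\le T'$.

Taking coefficients in the basis $\mathbf 1,\mathcal E_1,\dots,\mathcal E_p$, we find that the $l$-th unit vector $e_l$ lies in the convex hull of the vectors $\pm T'u_I$. Multilinearity now gives

$$1=\det(e_1,\dots,e_p)\le(T')^p\max|\det(u_{I_1},\dots,u_{I_p})|.\qquad\square$$

**Lemma A.5.** *Suppose that the $r\le p$ rows of a matrix have norm at most $C_1$ and span a parallelepiped of $r$-dimensional volume at least $c_1^p$. For each $\delta>0$ there is $c_2>0$, depending only on $C_1$, $c_1$ and $\delta$, such that at most $\delta p$ of its $r$ singular values are below $c_2$.*

*Proof.* The singular values satisfy $\sum s_j^2\le C_1^2p$ and $s_j\le e^{s_j^2}$. If more than $\delta p$ of them are below $c_2<1$, then $c_1^p\le\prod s_j\le c_2^{\delta p}e^{C_1^2p}$. This is false for small $c_2$. □

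### Appendix 2: Proof of main theorems

**Proof of Theorem 2.1.** In both parts, give $\mu$ the usual prior with independent uniform coordinates $\pm t$, where $t=\rho/\sqrt p$ (Ingster and Suslina, 2003). It suffices to show that the total variation distance between the resulting null and alternative distributions tends to zero.

(a) Under both hypotheses, take

$$\Gamma^T=I_p+\gamma W/\sqrt p,\qquad\gamma=(1-1/\kappa)/3,$$

where $W$ has independent standard normal entries. The operator norm of $W$ is at most $3\sqrt p$ with probability tending to one. Thus $P(\Gamma\in\mathcal G)\to1$, and the exceptional event changes the error probabilities by $o(1)$.

Reveal to the statistician the full $n\times p$ noise matrix $\mathcal N$. Subtract it from the data matrix. Given $\mathcal N$ and $\mu$, the columns of the difference are independent, with laws

$$N_n(\mu_l\mathbf 1,\ \gamma^2\mathcal N\mathcal N^T/p),\qquad l=1,\dots,p.$$

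Put $J=p\gamma^{-2}\mathbf 1^T(\mathcal N\mathcal N^T)^{-1}\mathbf 1$. Given $\mathcal N$, the null second moment of the mixture likelihood ratio is

$$\cosh^p(Jt^2)\le\exp\{J^2\rho^4/(2p)\}. \tag{A.2}$$

The $i$-th diagonal entry of $(\mathcal N\mathcal N^T)^{-1}$ is the inverse squared distance from $\varepsilon_i$ to the span of the other rows. That span has codimension at least $\eta p$, so Lemma A.1 bounds the mean of the entry by $Cb^{-2}$. The off-diagonal entries are then integrable. They have mean zero, since the sign of any row can be reversed.

Therefore $EJ\le Cpn/b^2=Cn/v_p$, and (A.2) tends to one in probability. The conditional total variation distance tends to zero in probability, and hence in mean.

(b) Take $\Gamma=I_p$. Write $f(x\mp t)/f(x)=1+h_0(x)\pm h_1(x)$. The function $h_0$ is even, $h_1$ is odd, and both have mean zero under $f$. Put $a_j=Eh_j(\xi)^2$. By (C3) and Taylor's theorem, $a_0\le Ct^4$ and $a_1\le Ct^2$. The second moment of the likelihood ratio is

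$$\Big[\tfrac12(1+a_0+a_1)^n+\tfrac12(1+a_0-a_1)^n\Big]^p\le\{e^{na_0}\cosh(na_1)\}^p\le e^{Cn^2\rho^4/p}\to1.\qquad\square$$

**Proof of Theorem 2.2.** (a) Fix $\Gamma\in\mathcal G$ and $\|\mu\|\ge\rho$. Put $\theta=\Gamma^{-1}\mu$ and $z=\min(1,\|\mu\|^2/b^2)$. Let $m=EZ_1$ and $B=EZ_1Z_1^T$. We show that

$$\|m\|^2\ge cz,\qquad\|B\|_F\le C(p^{-1/2}+z). \tag{A.3}$$

These bounds give $\Lambda\ge c\min(n,n\sqrt p\,z)\to\infty$, and Lemma A.2 then proves the claim.

Let $u=\mu/\|\mu\|$, $y=u^T\Gamma\varepsilon_1$ and $d=\mathrm{dist}(\Gamma\varepsilon_1,\mathbb Ru)$. Put $h(s)=s/\sqrt{s^2+d^2}$, an odd increasing function. By symmetry,

$$u^Tm=\tfrac12E\{h(y+\|\mu\|)-h(y-\|\mu\|)\}.$$

Note that $d\ge\kappa^{-1}\mathrm{dist}(\varepsilon_1,\mathbb R\theta)$. By Lemma A.1, with probability at least $1/2$ we have $\|\Gamma\varepsilon_1\|\le Cb$ and $d\ge cb$. On this event, $h'(s)=d^2(s^2+d^2)^{-3/2}\ge c/b$ whenever $|s-y|\le b$. This proves the first bound in (A.3).

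Next put $Y=\theta+\varepsilon_1$ and $B^0=E(YY^T/\|Y\|^2)$. We have $0\preceq B\preceq\kappa^2\Gamma B^0\Gamma^T$, so $\|B\|_F\le\kappa^4\|B^0\|_F$. If $\theta_l\ge0$, then for $s>0$,

$$0\le E(Y_le^{-sY_l^2})\le\theta_lE(e^{-sY_l^2}).$$

The left inequality holds because $f(x-\theta_l)\ge f(x+\theta_l)$ for $x\ge0$. The right one holds because $E\{\xi e^{-s(\theta_l+\xi)^2}\}\le0$ by symmetry. The case $\theta_l<0$ follows by reflection. Using $\|Y\|^{-2}=\int_0^\infty e^{-s\|Y\|^2}ds$, independence and Lemma A.1, we obtain

$$|B^0_{jl}|\le|\theta_j\theta_l|E\|Y\|^{-2}\le C|\theta_j\theta_l|/b^2,\qquad j\ne l.$$

For the diagonal, let $Y_{-l}$ omit the $l$-th coordinate. Jensen's inequality and Lemma A.1 give

$$B^0_{ll}\le E\min\{1,\ Y_l^2\,E\|Y_{-l}\|^{-2}\}\le C\{L(b)+\theta_l^2/b^2\}.$$

Thus $\|B^0\|_F\le C(p^{-1/2}+\|\theta\|^2/b^2)$. Since also $\|B\|_F\le1$, the second bound in (A.3) follows.

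(b) Let $S_i=\varepsilon_i/\|\varepsilon_i\|$, $T_n^0=\sum_{i<j}S_i^TS_j$ and $s_n^2=n(n-1)/(2p)$. By symmetry, $ES_iS_i^T=I_p/p$, so $T_n^0$ has variance $s_n^2$.

In the expansion of $E(T_n^0)^4$, only multigraphs with all degrees even contribute. A fourfold edge contributes at most $1/p$. Two distinct double edges contribute exactly $p^{-2}$, and a four-cycle contributes $p^{-3}$. Hence

$$E(T_n^0)^4=3s_n^4+O(n^2/p+n^4/p^3)=\{3+o(1)\}s_n^4.$$

De Jong's theorem gives $T_n^0/s_n\to N(0,1)$. For regularly varying tails of index below two, this null limit is Theorem 1 of Jiang and Pham (2025).

Put $\Delta_i=Z_i-S_i$. Then $\|\Delta_i\|\le2\|\mu\|/\|\varepsilon_i\|$, so Lemma A.1 gives $\zeta:=E\|\Delta_i\|^2=o\{1/(n\sqrt p)\}$. It follows that $E|\sum_{i<j}\Delta_i^T\Delta_j|\le n^2\zeta=o(s_n)$. By orthogonality of martingale differences,

$$E\Big(\sum_{i<j}\Delta_i^TS_j\Big)^2=p^{-1}\sum_jE\Big\|\sum_{i<j}\Delta_i\Big\|^2\le n^3\zeta/p=o(s_n^2).$$

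The same bound holds for the sum over $i>j$. Therefore $T_n-T_n^0=o_p(s_n)$. □

**Proof of Theorem 2.3.** By invariance we may take $\Gamma=I_p$. Write $\theta$ for the shift and $\varrho=\|\theta\|\ge\rho$. The noise law is unchanged by signed permutations of the coordinates. Invariance therefore shows that the power is the same at all signed permutations of $\theta$. We may thus replace $\theta$ by a uniformly random signed permutation of itself, independent of the noise. Then

$$E\theta\theta^T=\varrho^2I_p/p. \tag{A.4}$$

Fix $\delta\in(0,1)$. From now on, constants may depend on $\delta$. By Lemmas A.4 and A.5, with probability at least $1-\delta-o(1)$, the rows of $U$ satisfy (A.1) and

$$U\text{ has at most }\delta p\text{ singular values below }c. \tag{A.5}$$

Condition on a first block with these properties. The rest of the proof uses nothing else about $U$.

*Step 1: the signal is not confined to directions of large variance.* Let $u_r^T$ be the rows of $U$. Put $H_r(t)=E\tanh(t+u_r^T\varepsilon)$, an odd increasing function. By (A.1),

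$$H_r'(t)\ge q\,\mathrm{sech}^2(1+|t|). \tag{A.6}$$

Let $D$ be the diagonal matrix with entries $H_r'(0)\ge c$. The matrix

$$\Omega=E\{\tanh(U\varepsilon)\tanh(U\varepsilon)^T\}$$

has trace at most $p$. Let $\Pi$ project onto its eigenspaces with eigenvalue at most $1/\delta$. Then $I_p-\Pi$ has rank at most $\delta p$.

By (A.5), there is a subspace of codimension at most $2\delta p$ on which both $\|Ux\|\ge c\|x\|$ and $(I_p-\Pi)DUx=0$. By the Courant–Fischer theorem, $\Pi DU$ has at most $2\delta p$ singular values below some positive constant. By (A.4), the projection of $\theta$ onto the corresponding right singular vectors has mean squared norm at most $2\delta\varrho^2$. Also $E\|U\theta\|^2\le C\varrho^2$. Markov's inequality shows that, with probability at least $1-5\delta$,

$$\|\Pi DU\theta\|\ge c_1\varrho,\qquad\|U\theta\|\le C_1\varrho. \tag{A.7}$$

Condition on such a $\theta$.

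*Step 2: one direction carries the signal.* Put $y=U\theta$, $F=\tanh(y+U\varepsilon)$ and $m=EF$, so that $m_r=H_r(y_r)$. We claim that some unit vector $w$ satisfies

$$(w^Tm)^2\ge c\min(1,\varrho^2)\{1+E(w^TF)^2\}. \tag{A.8}$$

Let $\tau=c_1/(2C_1)$. If $|y_r|>\tau$ for some $r$, take $w=e_r$. Then $|w^Tm|\ge H_r(\tau)\ge c$ by (A.6), and $|w^TF|\le1$.

Otherwise, take $w=\Pi Dy/\|\Pi Dy\|$. Since $|\tanh''|\le2$, we have $|m_r-H_r'(0)y_r|\le y_r^2$, and hence $\|m-Dy\|\le\tau\|y\|$. By (A.7),

$$w^Tm\ge\|\Pi Dy\|-\tau\|y\|\ge c_1\varrho/2.$$

The vector $w$ lies in the range of $\Pi$, and $\tanh$ is 1-Lipschitz. Therefore

$$\{E(w^TF)^2\}^{1/2}\le(w^T\Omega w)^{1/2}+\|y\|\le\delta^{-1/2}+C_1\varrho.$$

This proves (A.8) in both cases.

*Step 3: the second and third blocks.* By the Cauchy–Schwarz inequality, $m^TGm\ge(w^Tm)^2/(w^TG^{-1}w)$. Since $k\le p$, we have $E(w^TG^{-1}w)\le1+E(w^TF)^2$. Thus, with probability at least $1-\delta$ over the second block,

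$$m^TGm\ge c\min(1,\varrho^2).$$

Given $G$, the vectors $G^{1/2}F_j$ from the third block are iid. Their mean is $G^{1/2}m$, and their second moment matrix is $B=G^{1/2}E(FF^T)G^{1/2}$. If $F'$ is an independent copy of $F$, then $\|B\|_F^2=E\{(F^TGF')^2\mid G\}$. Lemma A.3 and $k\ge cp$ show that $\|B\|_F\le C\sqrt p$ with probability at least $1-\delta$.

Since $N\ge(n-p)/6\ge cn$, on these events Lemma A.2 applies with

$$\Lambda\ge cn\min(1,\rho^2)/\sqrt p\to\infty.$$

The probability of failing to reject is at most $8\delta+o(1)$, uniformly in the alternative. As $\delta$ is arbitrary, the theorem follows. □

**Proof of Theorem 2.5.** The sets $I_r$ depend only on $\mathcal W$, which is unchanged by invertible affine maps of the data. So the test is again invariant, and $U$ does not depend on the shift. Take $\Gamma=I_p$. Lemma A.4(b) covers all $I$, so it remains only to prove (A.5).

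Here (C2) holds and $b\asymp p^{1/\nu}$. Fix $s\in(\nu,2)$. Call the column $\mathcal E_l$ *good* if $\|\mathcal E_l\|_1\le Tn_1$ and $\|\mathcal E_l\|_s\le Tb$. For $T\ge1$, a column fails to be good with probability at most

$$E|\xi|/T+n_1E\min\{1,|\xi/(Tb)|^s\}\le C/T.$$

Let $w_0,w_1,\dots,w_p\in\mathcal W$ be the basis dual to $\mathbf 1,\mathcal E_1,\dots,\mathcal E_p$. For $l\ge1$, the number $\|w_l\|^{-1}$ is the distance from $\mathcal E_l$ to the span of the other basis vectors. That span has codimension $4k\ge cp$ in $\mathbb R^{n_1}$. Lemma A.1 gives

$$E\|w_l\|\le C/b,\qquad E\log(1+\|\mathcal E_l\|^2/b^2)\le C.$$

By Markov's inequality we can choose $T=T(\delta)$ so that, with probability at least $1-\delta$, all but $\delta p/4$ columns are good and

$$\sum_{l=1}^p\|w_l\|\le Tp/b,\qquad\sum_{l=1}^p\log(1+\|\mathcal E_l\|^2/b^2)\le Tp. \tag{A.9}$$

We work on the intersection of this event with (A.1).

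Let $r\le r_0=\lceil(1-\delta/2)p\rceil$. The range of $\Pi_r$ has dimension at least $\delta p/2$. Let $\Pi'$ project onto the part of this range orthogonal to all columns that are not good. Since $\Pi'\mathbf 1=0$,

$$\delta p/4\le\mathrm{Tr}(\Pi')=\sum_{l\text{ good}}w_l^T\Pi'\mathcal E_l\le(Tp/b)\max_{l\text{ good}}\|\Pi_r\mathcal E_l\|.$$

So for some good $l$, the vector $y=\Pi_r\mathcal E_l$ satisfies $\|y\|\ge cb$. Let $s'>2$ be the exponent conjugate to $s$. By Hölder's inequality,

$$\|y\|^2=y^T\mathcal E_l\le Tb\|y\|_{s'}\le Tb\|y\|^{2/s'}\|y\|_\infty^{1-2/s'}.$$

Hence $\|y\|_\infty\ge cb$. Because $\mathcal E_l/T\in K$, the selected vertex satisfies $\|\Pi_rx_r\|\ge\|\Pi_rx_r\|_\infty\ge cb$.

Write $x_r=\lambda_rx^{I_r}$. The scaling in step 1 gives $\|x^{I_r}\|_1\ge2k$, so $|\lambda_r|\le n_1/(2k)\le C$. The projection $\Pi_r$ annihilates $\mathbf 1$ and all $\mathcal Eu_{I_j}$ with $j<r$. Thus $\mathcal Eu_{I_r}$ is at distance at least $cb$ from the span of these earlier vectors. It follows that the vectors $\mathcal Eu_{I_r}/b$, $r\le r_0$, span a volume of at least $c^p$.

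By Hadamard's inequality and (A.9), the map $\mathcal E/b$ multiplies volumes of any dimension by at most

$$\det(I_p+\mathcal E^T\mathcal E/b^2)^{1/2}\le e^{Tp/2}.$$

So $u_{I_1},\dots,u_{I_{r_0}}$ also span a volume of at least $c^p$. Lemma A.5, applied with $\delta/2$, shows that the matrix with these rows has at least $(1-\delta)p$ singular values above a positive constant. Adding the remaining rows cannot decrease them. This proves (A.5). □

## References

1. Anderson J, Goyal N, Nandi A, Rademacher L. Heavy-Tailed Independent Component Analysis. IEEE Symposium on Foundations of Computer Science. 2015:290–309.
2. Auddy A, Yuan M. Large Dimensional Independent Component Analysis: Statistical Optimality and Computational Tractability. 2023. arXiv:2303.18156.
3. Bai Z, Saranadasa H. Effect of High Dimension: By an Example of a Two Sample Problem. Statistica Sinica. 1996; 6:311–329.
4. Bordenave C, Caputo P, Chafaï D. Spectrum of Non-Hermitian Heavy Tailed Random Matrices. Communications in Mathematical Physics. 2011; 307:513–560.
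5. Chakraborty A, Chaudhuri P. Tests for High-Dimensional Data Based on Means, Spatial Signs and Spatial Ranks. Annals of Statistics. 2017; 45:771–799.
6. Chen LS, Paul D, Prentice RL, Wang P. A Regularized Hotelling's $T^2$ Test for Pathway Analysis in Proteomic Studies. Journal of the American Statistical Association. 2011; 106:1345–1360.
7. Chen SX, Qin YL. A Two-Sample Test for High-Dimensional Data with Applications to Gene-Set Testing. Annals of Statistics. 2010; 38:808–835.
8. Cutting C, Paindaveine D, Verdebout T. Testing Uniformity on High-Dimensional Spheres against Monotone Rotationally Symmetric Alternatives. Annals of Statistics. 2017; 45:1024–1058.
9. de Jong P. A Central Limit Theorem for Generalized Quadratic Forms. Probability Theory and Related Fields. 1987; 75:261–277.
10. Dharmadhikari S, Joag-Dev K. Unimodality, Convexity, and Applications. Academic Press; 1988.
11. Feng L, Liu B, Ma Y. An Inverse Norm Sign Test of Location Parameter for High-Dimensional Data. Journal of Business & Economic Statistics. 2021; 39:807–815.
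12. Floyd S, Warmuth M. Sample Compression, Learnability, and the Vapnik–Chervonenkis Dimension. Machine Learning. 1995; 21:269–304.
13. Ilmonen P, Paindaveine D. Semiparametrically Efficient Inference Based on Signed Ranks in Symmetric Independent Component Models. Annals of Statistics. 2011; 39:2448–2476.
14. Ingster YI, Suslina IA. Nonparametric Goodness-of-Fit Testing under Gaussian Models. Springer; 2003.
15. Jiang T, Pham T. Asymptotic Analysis of High-Dimensional Uniformity Tests under Heavy-Tailed Alternatives. 2025. arXiv:2506.00393.
16. Nordhausen K, Oja H, Paindaveine D. Signed-Rank Tests for Location in the Symmetric Independent Component Model. Journal of Multivariate Analysis. 2009; 100:821–834.
17. Novikov G, Steurer D, Tiegel S. Robust Mean Estimation Without Moments for Symmetric Distributions. 2023. arXiv:2302.10844.
18. Randles RH. A Distribution-Free Multivariate Sign Test Based on Interdirections. Journal of the American Statistical Association. 1989; 84:1045–1050.
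19. Rousseeuw PJ. Least Median of Squares Regression. Journal of the American Statistical Association. 1984; 79:871–880.
20. Rudelson M, Vershynin R. Small Ball Probabilities for Linear Images of High-Dimensional Distributions. International Mathematics Research Notices. 2015:9594–9617.
21. Spielman DA, Wang H, Wright J. Exact Recovery of Sparsely-Used Dictionaries. Conference on Learning Theory. 2012.
22. Wang L, Peng B, Li R. A High-Dimensional Nonparametric Multivariate Test for Mean Vector. Journal of the American Statistical Association. 2015; 110:1658–1669.
23. Zhao P, Feng L. Note on High Dimensional Spatial-Sign Test for One Sample Problem. 2026. arXiv:2601.08736.
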